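# The Capacity of a Bump, Recounted

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyper-ridge accepts the points that lie between two parallel hyperplanes. Flake stated that, on $p\gg d$ points in $d$ dimensions, it represents about $p/2(d+1)$ times as many dichotomies as a perceptron. We correct this ratio and determine it uniformly in the dimension. For Gaussian patterns, whenever $p/d\to\infty$, the ratio is
$$(2^d-1)\,\frac{p}{2(d+1)}\left[\operatorname{erfc}\left(\frac{d^{3/2}\sqrt{\log d}}{2p}\right)+o(1)\right].$$
No arrangement of the patterns asymptotically exceeds the factor in front of the bracket. That factor is therefore the sharp maximum once $p\gg d^{3/2}\sqrt{\log d}$. We also show that no choice of patterns can lower the exponent $3/2$.

## 1 Introduction

A *hyper-ridge* computes $\operatorname{sgn}(1-f(x)^2)$, where $f(x)=w\cdot x-b$. Given patterns $X=(x_1,\dots,x_p)$ in $\mathbb R^d$, we say that $f$ *realizes* $S\subseteq\{1,\dots,p\}$ if $|f(x_j)|<1$ for $j\in S$ and $|f(x_j)|>1$ otherwise. Let $D_h(X)$ be the number of sets that can be realized. For a perceptron on patterns in general position, the corresponding number is $D_p=2\sum_{i\le d}\binom{p-1}{i}$ [2].

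Flake [4] gave the formula $D_h=D_p+\binom{p-1}{d+1}$ and deduced that $D_h/D_p\sim p/2(d+1)$ for fixed $d$. The formula is right on the line but fails in the plane. It predicts 15 dichotomies for the corners of a square, whereas wide ridges give the 14 linear ones and thin ridges give both diagonals.

The closest other work concerns multilevel threshold units. Olafsson and Abu-Mostafa [8] bounded the number of partitions by parallel hyperplanes, and Anthony [1] gave a better bound that is tight to within a constant factor in fixed dimension. These counts distinguish the two sides of a ridge. A hyper-ridge does not, so many partitions can collapse to one dichotomy, and our main task is to find out when they do. The recent free energy formula for spherical perceptrons with bounded continuous potentials [9] concerns a different regime, in which $p$ is proportional to $d$.

Put
$$R=(2^d-1)\frac{p}{2(d+1)}.$$
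We prove that for independent standard Gaussian patterns, with $p/d\to\infty$ and no other restriction on $d$,
$$\frac{D_h}{R\,D_p}-\operatorname{erfc}\left(\frac{d^{3/2}\sqrt{\log d}}{2p}\right)\longrightarrow0\quad\text{in probability}.\tag{1}$$
Logarithms are natural, and $\operatorname{erfc}(x)=\mathbb P(|Z|>\sqrt2x)$ for $x\ge0$, where $Z$ always denotes a standard normal variable. We also prove that for arbitrary patterns $D_h/D_p$ is at most $(1+o(1))R$, and is $o(R)$ if $p=o(d^{3/2})$.

Counting cells by their lowest vertices is a standard device. Our main analytic tool is Gordon's comparison theorem [5, 6], which Stojnic [11] applied to perceptron capacity. Its two-sided use on convex problems follows Stojnic and [12].

Section 2 reduces the count to a question about a single vertex of a hyperplane arrangement. Section 3 answers that question and compares the two architectures. Section 4 says what remains open.

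## 2 Counting the Dichotomies of a Hyper-Ridge

Let $n=d+1$. Choose a set $I$ of $n$ indices and signs $\varepsilon_i=\pm1$ for $i\in I$, not all equal. The affine function with $f(x_i)=\varepsilon_i$ on $I$ is a *vertex*. The *height* of an affine function is its value at $0$. Call $X$ *generic* if

- any $n$ of the points $0,x_1,\dots,x_p$ are affinely independent;
- no vertex equals $\pm1$ at a pattern outside its own set $I$;
- the vertices and the two constants $\pm1$ all have different heights.

These conditions exclude the zeros of finitely many nonzero polynomials, so almost every $X$ is generic. We assume genericity in this section.

There are $2V$ vertices, in pairs $\pm f$, where $V=(2^d-1)\binom pn$. Put $L=D_p+\sum_{i\le d}\binom pi$. For $p\ge4d$, comparing the binomial sums with geometric series gives
$$R\,(1-O(d/p))\le V/D_p\le R,\qquad L=O(2^{-d}d/p)\,V.\tag{2}$$

The $2p$ hyperplanes $f(x_j)=\pm1$ cut the $n$-dimensional space of affine functions into open cells. Each cell realizes one set. At a vertex $f$, let $\lambda\in\mathbb R^I$ be a positive multiple of the barycentric coordinates of $0$ with respect to $(x_i)_{i\in I}$, and let $\sigma_i=\operatorname{sgn}\lambda_i$. The height of an affine function $h$ is a fixed positive multiple of $\sum_I\lambda_ih(x_i)$. Hence $f$ is the lowest point of exactly one adjacent cell, the one containing $f+h$ for small $h$ with all $\sigma_ih(x_i)>0$. This cell realizes
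$$S(f)=\{j\notin I:|f(x_j)|<1\}\cup\{i\in I:\sigma_i=-\varepsilon_i\}.$$

A *weak realizer* of $S$ is a nonconstant affine $f'$ with $|f'(x_j)|\le1$ on $S$ and $|f'(x_j)|\ge1$ off $S$. Equality holds for at most $n$ patterns, and these are affinely independent. So $f'$ lies in the closure of a cell realizing $S$.

We distinguish two kinds of vertex.

- A vertex $f$ is *loose* if $S(f)$ has a weak realizer $f'\ne f$ of the same height as $f$.
- A vertex $f$ is *locked* if every weak realizer $f'$ of $S(f)$, after a change of sign if necessary, has gradient at an angle less than $\pi/4$ from that of $f$, and either equals $f$ or is strictly higher.

**Lemma 2.1**
$$\tfrac12\#\{\text{locked vertices}\}\le D_h\le L+\#\{\text{vertices } f:\ f(0)<0,\ |S(f)|\ge n,\ f\text{ not loose}\}.$$

**Proof** Suppose three locked vertices give the same set. Each angle between their gradients is below $\pi/4$ or above $3\pi/4$, and the three angles cannot all be above $3\pi/4$. Two of the vertices are then each strictly higher than the other. This contradiction proves the lower bound.

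At most $\sum_{i\le d}\binom pi$ sets have fewer than $n$ elements. For any other realizable $S$, the cells realizing it are bounded. Choose a lowest extreme point $f$ among their closures. If $f$ is one of the constants $\pm1$, then $S$ is cut out by a half-space, and there are only $D_p$ such sets. Otherwise $f$ is a vertex with $S(f)=S$, and $f(0)<0$ by symmetry. If $f$ were loose, the lowest face of one of these cells would have an extreme point other than $f$ at height $f(0)$, contrary to genericity. □

The next lemma says that the only way to move down from $f$ while keeping $S(f)$ is for a pattern of $I$ to jump across the ridge.

**Lemma 2.2** *Let $(a_i)_{i\in I}\neq0$ satisfy $\sum\lambda_ia_i\le0$, with $|\varepsilon_i+a_i|\le1$ for $i\in S(f)$ and $|\varepsilon_i+a_i|\ge1$ otherwise. Then $J=\{i:\sigma_ia_i<0\}$ is nonempty, $|a_i|\ge2$ on $J$, and*
$$\sum_{I\setminus J}|\lambda_ia_i|\le\tfrac12\max_i|\lambda_i|\sum_Ja_i^2.$$

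**Proof** If $i\in S(f)$, then $\sigma_ia_i\in[0,2]$. If not, then $\sigma_ia_i\ge0$ or $\sigma_ia_i\le-2$. The hypothesis reads $\sum_{I\setminus J}|\lambda_ia_i|\le\sum_J|\lambda_ia_i|$, which forces $J\neq\emptyset$. On $J$ we have $|a_i|\le a_i^2/2$. □

## 3 Comparing Hyper-Ridges with Perceptrons

Let the patterns be independent standard Gaussian vectors. Fix $I$ and $\varepsilon$, and let $A$ and $B$ be the parts of $I$ where $\varepsilon_i=-1$ and $\varepsilon_i=1$. The ridge of the vertex $f$ is $\{\alpha<u\cdot x<\beta\}$, where $u$ is the unit gradient. Its *width* is $\delta=\beta-\alpha$.

The line through $u$ is determined by differences of patterns within $A$ and within $B$, so it is independent of the two centroids. Therefore, in distribution,
$$|\alpha|=\frac{|Z|}{\sqrt{|A|}},\qquad|\beta|=\frac{|Z|}{\sqrt{|B|}},\qquad\delta=|Z|\sqrt{\frac1{|A|}+\frac1{|B|}}.\tag{3}$$

We take the remaining patterns to be the first $q$ terms of an independent infinite Gaussian sequence, and call their index set $Q$. The number $q$ may depend on $x_I=(x_i)_{i\in I}$. Increasing $q$ shrinks the set of weak realizers. Thus a locked vertex stays locked when $q$ increases, and a loose vertex stays loose when $q$ decreases.

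We use the Vapnik–Chervonenkis inequality [13] in the following form. Take $m\ge k$ independent samples and a class of sets of VC dimension at most $k$. With probability at least $1-\tau$, the number of samples in every set of the class is within $O\big(\sqrt{m(k\log(em/k)+\log(1/\tau))}\big)$ of its mean.

Up to sign, every affine function can be written
$$f'(x)=\kappa f(x)+\theta+r\,v\cdot x,\qquad\kappa,r\ge0,\quad v\in u^\perp,\quad|v|=1,\tag{4}$$
where the last term is absent if $d=1$.

**Lemma 3.1** *If $q\delta/d\to\infty$ in probability, then the supremum of $|\kappa-1|+|\theta|+r$ over the weak realizers of $S(f)$ tends to zero in probability.*

**Proof** Condition on $x_I$. By (3) we may assume that $\alpha$ and $\beta$ are bounded. The number $m$ of $j\in Q$ with $|f(x_j)|\le3$ then satisfies $m/d\to\infty$ in probability. For these patterns, $f(x_j)$ has density bounded below on $[-3,3]$, and $v\cdot x_j$ is an independent standard normal variable.

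The sets $\{|f|<1<|f'|\}\cup\{|f'|<1<|f|\}$ form a class of VC dimension $O(d)$, and they contain no pattern when $f'$ is a weak realizer. Put $P(t)=\mathbb P(|\kappa t+\theta+rZ|\le1)$. With probability tending to one, uniformly over weak realizers,
$$\int_{-3}^3\big|P(t)-\mathbf 1_{|t|<1}\big|\,dt=o(1).$$
Hence there are $t_1<-1<t_2$ within $o(1)$ of $-1$, and $t_3<1<t_4$ within $o(1)$ of $1$, such that $P(t_2),P(t_3)\to1$ and $P(t_1),P(t_4)\to0$.

Since $P(t)\le\mathbb P(r|Z|\le1)$, we get $r\to0$. Now $|\kappa t+\theta|>1$ implies $P(t)\le\frac12$, while $|\kappa t+\theta|\le1$ implies $P(t)\ge\frac12-o(1)$. So the interval $\{t:|\kappa t+\theta|\le1\}$ contains $t_2$ and $t_3$ but neither $t_1$ nor $t_4$. Thus $\kappa\to1$ and $\theta\to0$. □

**Corollary 3.2** *For fixed $d$ and $q\to\infty$, the vertex is locked with probability tending to one.*

**Proof** By Lemma 3.1, with probability tending to one every weak realizer (4) meets the angle condition and has $|f'(x_i)-\varepsilon_i|<2$ on $I$. Apply Lemma 2.2 with $a_i=f'(x_i)-\varepsilon_i$. □

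For the next four lemmas let $d\to\infty$ and $|A|,|B|\sim d/2$. Fix $0<\eta<\frac12$ and one choice of sign, and set
$$\Lambda=\sqrt{2\log d},\qquad\varphi=\frac1{\sqrt{2\pi}},\qquad q=\left\lceil\frac{(1\pm\eta)d\Lambda}{\delta}\right\rceil,\qquad\rho=(1\pm\eta)\frac{\varphi d\Lambda}{2}.\tag{5}$$
Constants may depend on $\eta$.

The vector $\lambda$ is normal to the $d$ independent Gaussian columns of the matrix with rows $x_i$, $i\in I$. Give it an independent $\chi_n$-distributed length. It is then a standard Gaussian vector conditioned on having positive sum.

Let $\mathcal F$ be the $\sigma$-field generated by $\lambda$, $u$ and all the numbers $u\cdot x_j$. By (3) and the usual estimate for Gaussian maxima, there is an event $\Omega\in\mathcal F$, of probability tending to one, on which
$$|\alpha|,|\beta|\le d^{-1/4},\qquad\delta\ge1/d,\qquad\max_i|\lambda_i|\sim\Lambda,\qquad\max_i\varepsilon_i\lambda_i\sim\Lambda,$$
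with deterministic error bounds.

Let $H=\{y\in\mathbb R^{I\cup Q}:\sum_I\lambda_iy_i=0\}$. The formula $Yv=(v\cdot x_j)_j$ defines a linear map $Y:u^\perp\to H$. Let $g=(g_j)_{j\in I\cup Q}$ consist of fresh independent standard normal variables.

**Lemma 3.3** *Let $K\subseteq H$ be a set determined by $\mathcal F$.*

*(a) If $\mathbb P(\Omega,\ \operatorname{dist}^2(g,K)\le d+d^{0.55})=o(d^{-2})$, then $\mathbb P(\Omega,\ Yv\in K\text{ for some }|v|=1)\to0$.*

*(b) If $K$ is closed and convex and $\mathbb P(\Omega,\ \operatorname{dist}^2(g,K)\ge d-d^{0.55})=o(d^{-2})$, then $\mathbb P(\Omega,\ Yv\notin K\text{ for all }|v|\le1)\to0$.*

**Proof** We first find the law of $Y$ given $\mathcal F$. The linear Blaschke–Petkantschin formula [10, Theorem 7.2.1] has the following consequence. Given the hyperplane they span, $k$ independent standard Gaussian vectors in $\mathbb R^{k+1}$ have density proportional to their absolute determinant, relative to $k$ standard Gaussian vectors in that hyperplane.

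Apply this to the columns of $x_I$, which span $\lambda^\perp$. Choose an orthonormal basis of $\lambda^\perp$ whose first vector spans the line $\lambda^\perp\cap\operatorname{span}(\mathbf 1_A,\mathbf 1_B)$. In this basis $x_I$ is a $d\times d$ Gaussian matrix weighted by its absolute determinant. Call its rows $z_1,\dots,z_d$.

Since $(u\cdot x_i)_{i\in I}=\alpha\mathbf 1_A+\beta\mathbf 1_B$, the rows $z_2,\dots,z_d$ span $u^\perp$. Let $\Gamma$ be their matrix in that space. The weight is $|z_1\cdot u|\,|\det\Gamma|$, and conditioning on $u^\perp$ contributes another factor $|\det\Gamma|$. The projections onto $u^\perp$ of $z_1$ and of the patterns in $Q$ remain independent standard Gaussian vectors.

So, given $\mathcal F$, the law of $Y$ has density $(\det\Gamma)^2/(d-1)!$ relative to that of a standard Gaussian map $G:u^\perp\to H$. Under the latter law, $(\det\Gamma)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_{d-1}$ variables. The density therefore has second moment $\prod_{k<d}(k+2)/k\le d^2$. By Cauchy–Schwarz, for any set $\mathcal E$ of maps,
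$$\mathbb P(Y\in\mathcal E\mid\mathcal F)\le d\;\mathbb P(G\in\mathcal E\mid\mathcal F)^{1/2}.\tag{6}$$

Now condition on $\mathcal F$. Let $g_H$ be the projection of $g$ onto $H$, and let $g'$ be an independent standard Gaussian vector in $u^\perp$. For unit vectors $e\in H$ and $v\in u^\perp$, compare the processes
$$e\cdot Gv+Z\qquad\text{and}\qquad e\cdot g_H+v\cdot g'.$$
Their covariances differ by $(1-e\cdot e')(1-v\cdot v')\ge0$, which vanishes when $e=e'$ or $v=v'$. Gordon's theorem [5, 6] then says that an event of the form "for every $v$ there is an $e$ at which the process reaches a prescribed level" is at least as likely for the first process as for the second. The roles of $e$ and $v$ may be exchanged, and the universally quantified variable may carry an extra parameter. By exhaustion we may take $K$ compact, after closing it in (a).

For (a), ask that for every $v$ and every $y\in K$ some $e$ reach the level $e\cdot y$. The first process fails if $Z<0$ and some $Gv$ lies in $K$. The second succeeds if $\operatorname{dist}(g_H,K)\ge|g'|$. Hence
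$$\mathbb P(Gv\in K\text{ for some }|v|=1)\le2\,\mathbb P(\operatorname{dist}(g_H,K)<|g'|).$$

For (b), ask that for every $e$ some $v$ reach the level $\min_{y\in K}e\cdot y$. By convex separation, the first process fails if $Z<0$ and the image of the unit ball misses $K$. The second succeeds if $\operatorname{dist}(g_H,K)\le|g'|$. Hence
$$\mathbb P(Gv\notin K\text{ for all }|v|\le1)\le2\,\mathbb P(\operatorname{dist}(g_H,K)>|g'|).$$

Finally, $\operatorname{dist}^2(g,K)-\operatorname{dist}^2(g_H,K)$ is a $\chi_1^2$ variable and $|g'|^2$ is a $\chi^2_{d-1}$ variable. Both are within $d^{0.54}$ of their means except with probability $o(d^{-2})$. Average (6) over $\Omega$ and use Jensen's inequality. □

Call $\psi(t,z)$ a *test function* if $0\le\psi\le50(1+z^2)$ and the plane can be partitioned into at most 20 pieces, each defined by at most 20 linear inequalities, on each of which $\psi$ is a polynomial of degree at most two.

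**Lemma 3.4** *On $\Omega$, outside an event of probability $O(d^{-3})$, we have $\max_j|g_j|\le\log d$ and, uniformly over all test functions,*
$$\sum_{i\in A}\psi(\lambda_i,g_i)=|A|\int_{\mathbb R}\mathbb E\psi(t,Z)\,\varphi e^{-t^2/2}\,dt+O(d^{0.52}),$$
$$\sum_{j\in Q,\ |f(x_j)|\le3}\psi(f(x_j),g_j)=(1+o(1))\,\rho\int_{-3}^3\mathbb E\psi(t,Z)\,dt+O(d^{0.52}).$$
*The first formula also holds with $B$ in place of $A$.*

**Proof** The bound on $g$ holds because $q=O(d^2\Lambda)$. Given $x_I$, the density of $f(x_j)$ on $[-3,3]$ is $(1+o(1))\varphi\delta/2=(1+o(1))\rho/q$. The number of terms in the second sum is thus binomial with mean $O(d\Lambda)$. It is within $d^{0.51}$ of that mean with the required probability, and we condition on it.

The sets $\{\psi>s\}$ belong to one class of bounded VC dimension. In each sum, the number of terms exceeding $s$ is therefore within $O(d^{0.51})$ of its expected value, for all $\psi$ and $s$ at once. For the first sum we apply this to an unconditioned Gaussian $\lambda$; conditioning on a positive sum at most doubles the failure probability. Integrate over $0\le s\le50(1+\log^2d)$. Larger $s$ contribute nothing to the sums and $o(1)$ to the expectations. □

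Put $M(\theta)=\frac13\mathbb E|Z+\theta|^3$, so that $M(\theta)\ge M(0)>0$. Direct integration gives, for $\mu>0$,
$$\int_{\mathbb R}\mathbb E\big(\pm\operatorname{sgn}(t)(Z+\theta)-\mu|t|\big)_+^2dt=\frac{M(\theta)}\mu,\qquad\int_{\mathbb R}\mu|t|\,\mathbb E\big(\operatorname{sgn}(t)Z-\mu|t|\big)_+dt=\frac{M(0)}{2\mu}.\tag{7}$$

**Lemma 3.5** *With the plus sign in (5), the vertex is locked with probability tending to one.*

**Proof** By Lemma 3.1 there is a deterministic $\gamma\to0$ such that, with probability tending to one, every weak realizer (4) satisfies
$$|\kappa-1|+|\theta|+r\le\gamma.\tag{8}$$
On $\Omega$ this gives the angle condition.

Let $K$ consist of those $y\in H$ for which there are $\kappa$, $\theta$ and $r>0$ obeying (8) such that the numbers $F_j=\kappa f(x_j)+\theta+ry_j$ have two properties:

- $|F_j|\le1$ on $S(f)$ and $|F_j|\ge1$ off $S(f)$;
- the numbers $a_i=F_i-\varepsilon_i$, $i\in I$, are not all zero, and $\sum\lambda_ia_i\le0$.

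A weak realizer $f'\ne f$ that obeys (8) and is no higher than $f$ has $r>0$ by Lemma 2.2, and so has $Yv\in K$. By Lemma 3.3(a) it suffices to show, on the event of Lemma 3.4, that $|g-y|^2\ge d+cd^{2/3}$ for all $y\in K$ and some constant $c>0$.

Fix $y\in K$ and its parameters. All estimates below are uniform in these choices. Put $\theta_{\pm}=(\theta\pm(\kappa-1))/r$, and for $i\in I$ put
$$\tilde g_i=g_i+\theta_{\varepsilon_i},\qquad\tilde y_i=y_i+\theta_{\varepsilon_i}=a_i/r.$$
Let $J$ be as in Lemma 2.2. Then $|\tilde y_i|\ge2/r$ on $J$, and $\sigma_i\tilde y_i\ge0$ off $J$.

*Large shifts.* Suppose $|\theta_+|>5$. By Lemma 3.4, at least $d/8$ indices $i\in B$ have $|g_i|\le1$ and $\sigma_i\theta_+<0$. For these, $\sigma_i\tilde g_i\le-4$ and $|\tilde g_i|\le1+\gamma/r\le1/r$. So $|\tilde g_i-\tilde y_i|\ge4$, and $|g-y|^2\ge2d$. The same argument applies to $\theta_-$ and $A$. We may therefore assume $|\theta_\pm|\le5$. Set
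$$W=\tfrac12\varphi d\Lambda r\,\big(M(\theta_+)+M(\theta_-)\big).$$

*Coordinates in $I$.* Let $\xi=\eta/4$ and $\mu=(1-\xi)/(r\max_i|\lambda_i|)$. Lemma 2.2 gives $2\mu\sum_{I\setminus J}|\lambda_i\tilde y_i|\le(1-\xi)\sum_J\tilde y_i^2$. Hence
$$\sum_I(g_i-y_i)^2\ge\sum_I\tilde g_i^2+\sum_{I\setminus J}\Big(\tilde y_i^2-2(\sigma_i\tilde g_i-\mu|\lambda_i|)|\tilde y_i|\Big)+\sum_J\big(\xi\tilde y_i^2-2\tilde g_i\tilde y_i\big).$$
For $i\in J$, the quantity $\frac\xi2\tilde y_i^2-2\tilde g_i\tilde y_i$ is always at least $-2\tilde g_i^2/\xi$, and it is nonnegative if $|\tilde g_i|\le\xi/(2r)$. As $J$ is nonempty,
$$\sum_I(g_i-y_i)^2\ge\frac{2\xi}{r^2}+\sum_I\tilde g_i^2-\sum_I(\sigma_i\tilde g_i-\mu|\lambda_i|)_+^2-\frac2\xi\sum_I\tilde g_i^2\,\mathbf 1_{|\tilde g_i|>\xi/(2r)}.$$
Apply Lemma 3.4 to the three sums on the right. Up to errors $O(d^{0.52})$, the first is at least $d$. By (7), the second is at most $\varphi(|A|M(\theta_-)+|B|M(\theta_+))/\mu$. The third is $o(dr)$, by the Gaussian tail bound and $r\le\gamma$. Thus
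$$\sum_I(g_i-y_i)^2\ge d+\frac{2\xi}{r^2}-\frac{1+o(1)}{1-\xi}\,W-O(d^{0.52}).\tag{9}$$

*Coordinates in $Q$.* Suppose $f(x_j)=s+t$ with $s=\pm1$ and $|t|<1$. Then $F_j=s+\kappa t+r(y_j+\theta_s)$. The constraint on $F_j$ forces either $\operatorname{sgn}(t)(y_j+\theta_s)\ge-\kappa|t|/r$ or $|y_j+\theta_s|\ge2/r$. In both cases
$$(g_j-y_j)^2\ge\big(-\operatorname{sgn}(t)(g_j+\theta_s)-\kappa|t|/r\big)_+^2\,\mathbf 1_{|g_j+\theta_s|\le1/r}.$$
We sum this using Lemma 3.4 and (7). Since $r\to0$ and $\kappa\to1$, the truncations change the integral only by a factor $1+o(1)$. We obtain
$$\sum_Q(g_j-y_j)^2\ge(1+\eta+o(1))\,W-O(d^{0.52}).\tag{10}$$

Add (9) and (10). Since $1+\eta>1/(1-\xi)$, there is a constant $c'>0$ with
$$|g-y|^2\ge d+c'(dr+r^{-2})-O(d^{0.52}).$$
Finally, $dr+r^{-2}\ge d^{2/3}$ for every $r>0$. □

**Lemma 3.6** *With the minus sign in (5), the vertex is loose with probability tending to one.*

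**Proof** Work on $\Omega$, and let $k$ maximize $\varepsilon_i\lambda_i$. Then $\sigma_k=\varepsilon_k$, so $k\notin S(f)$, and $|\lambda_k|\sim\Lambda$. We will make pattern $k$ jump. Define
$$\mu=\left(\frac{\varphi M(0)d}{4\Lambda^2}\right)^{1/3},\qquad W=\frac{\varphi M(0)d}{\mu}=4\mu^2\Lambda^2,\qquad r=\frac{1+\eta}{\mu\Lambda}.$$
Here $W$ has order $(d\Lambda)^{2/3}$, and $r\log d\to0$. Let $K$ be the closed convex set of $y\in H$ such that

- $\sigma_kry_k\le-2$;
- $0\le\sigma_iry_i\le2$ for $i\in I\setminus\{k\}$;
- for $j\in Q$, the number $f(x_j)+ry_j$ lies in whichever of $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$ contains $f(x_j)$.

If $Yv\in K$, then $f(x)+rv\cdot x$ is a weak realizer of $S(f)$. It differs from $f$ and has the same height. By Lemma 3.3(b), it suffices to find $y\in K$ with $|g-y|^2<d-d^{0.55}$ on the event of Lemma 3.4.

For $i\in I\setminus\{k\}$ take $y_i=\sigma_i(\sigma_ig_i-\mu|\lambda_i|)_+$. Then $0\le\sigma_iry_i\le2$ and
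$$(g_i-y_i)^2=g_i^2-y_i^2-2\mu|\lambda_iy_i|.$$
Since $\mu\to\infty$, Lemma 3.4 and (7) give
$$\sum_{I\setminus\{k\}}y_i^2\sim W,\qquad\mu\sum_{I\setminus\{k\}}|\lambda_iy_i|\sim W/2.$$
These coordinates contribute $d-(2+o(1))W$ to $|g-y|^2$.

The condition $y\in H$ now determines $y_k$, and $-\sigma_ky_k\sim W/(2\mu\Lambda)=2\mu\Lambda$. So $\sigma_kry_k\le-2$ for large $d$, and this coordinate contributes $(1+o(1))W$.

For $j\in Q$, take the admissible $y_j$ nearest to $g_j$. Because $r|g_j|<1$, its contribution is $(-\operatorname{sgn}(t)g_j-|t|/r)_+^2$ if $f(x_j)=\pm1+t$ with $|t|<1$, and zero otherwise. By Lemma 3.4 and (7), these contributions total
$$(2+o(1))\rho rM(0)=(1-\eta^2+o(1))W.$$
Altogether $|g-y|^2=d-(\eta^2+o(1))W$, which is small enough. □

We can now establish Equation 1.

**Theorem 3.7** *For independent standard Gaussian patterns, along any sequence of pairs $(p,d)$ with $p/d\to\infty$,*
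$$\frac{D_h}{D_p}=(2^d-1)\,\frac{p}{2(d+1)}\left[\operatorname{erfc}\left(\frac{d^{3/2}\sqrt{\log d}}{2p}\right)+o(1)\right],$$
*where the error term tends to zero in probability.*

**Proof** By (2), we must show that $D_h/V$ equals the bracket, and we know that $L=o(V)$. Passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$. If $d$ is constant, Lemma 2.1, Corollary 3.2 and Markov's inequality give $D_h/V\to1=\operatorname{erfc}(0)$.

Let $d\to\infty$ and put $\delta_*=d\Lambda/(p-n)$. Call a vertex *exceptional* if its width exceeds $(1+\eta)\delta_*$ and it is not locked, or if its width is at most $(1-\eta)\delta_*$ and it is not loose. In the first case, $p-n$ is at least the $q$ of Lemma 3.5. In the second, it is at most the $q$ of Lemma 3.6.

All but a fraction $o(1)$ of the sign vectors satisfy $\big||A|-n/2\big|\le n^{2/3}$. By the two lemmas and monotonicity in $q$, the expected number of exceptional vertices is therefore $o(V)$.

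Let $N(t)$ be the fraction of vertices of width greater than $t$. Exactly half of these have negative height, since $f$ and $-f$ have the same width. Lemma 2.1 gives
$$N((1+\eta)\delta_*)-o(1)\le D_h/V\le N((1-\eta)\delta_*)+o(1)$$
in probability.

For each $t$, $N(t)$ is a U-statistic of order $n$ whose kernel takes values in $[0,1]$. Its variance is thus at most $n/p$ [7], which tends to zero. By (3), its mean is $\operatorname{erfc}(t\sqrt{d/8})+o(1)$, uniformly in $t\ge0$. Finally,
$$\delta_*\sqrt{d/8}\sim\frac{d^{3/2}\sqrt{\log d}}{2p},$$
and $\operatorname{erfc}((1\pm\eta)x)=\operatorname{erfc}(x)+O(\eta)$ uniformly in $x\ge0$. Let $\eta\to0$. □

The last theorem limits what can be gained by choosing the patterns differently.

**Theorem 3.8** *There is an absolute constant $C$ such that any $p\ge4d$ patterns in $\mathbb R^d$ satisfy*
$$\frac{D_h}{D_p}\le(2^d-1)\,\frac{p}{2(d+1)}\,\min\left\{1+\frac{Cd}{p},\ \frac{Cp}{d^{3/2}}\right\}.$$

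**Proof** A small perturbation of $X$ destroys no dichotomy, so we may take $X$ generic. Lemma 2.1 gives $D_h\le V+L$, and (2) gives the first bound.

For the second bound we count vertices with $|S(f)|\ge n$. Such a vertex either has $|S(f)\cap I|\ge3n/4$ or has at least $n/4$ patterns strictly inside its ridge. The signs $\sigma_i$ depend only on $I$. By the binomial tail bound, the first alternative therefore holds for at most $e^{-n/8}2^n\binom pn$ vertices.

For the other alternative we use Erdős's lemma [3]: if $k-1$ numbers have absolute value at least $a>0$, their sum with independent random signs lies in a given open interval of length $2a$ with probability at most $2^{1-k}\binom{k-1}{\lfloor(k-1)/2\rfloor}\le k^{-1/2}$.

Take any $n+1$ patterns, numbered so that the coefficients of their affine dependence satisfy $|\nu_1|\ge\dots\ge|\nu_{n+1}|>0$. Pattern $k$ is strictly inside the ridge of a vertex on the other $n$ exactly when $|\sum_{i\ne k}\nu_i\varepsilon_i|<|\nu_k|$. Fixing the signs with $i>k$ and applying Erdős's lemma, we see that this happens for at most $2^nk^{-1/2}$ sign vectors. The number of pairs consisting of a vertex and a pattern inside its ridge is thus at most
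$$\binom p{n+1}2^n\cdot2\sqrt{n+1}\le2^n\binom pn\frac{2p}{\sqrt n}.$$
Dividing by $n/4$ and using $2^n\binom pn\le4V$, we get from Lemma 2.1
$$D_h\le L+4V\big(e^{-n/8}+8pn^{-3/2}\big).$$
Both $L/V$ and $e^{-n/8}$ are $O(d^{-1/2})$, and hence $O(p/d^{3/2})$. Now apply (2). □

Together, the two theorems determine the largest possible number of dichotomies asymptotically:
$$\max_XD_h(X)\sim(2^d-1)\binom p{d+1}\qquad\text{whenever}\qquad\frac{p}{d^{3/2}\sqrt{\log(d+1)}}\to\infty.$$
When $4d\le p=o(d^{3/2})$, the maximum is only a vanishing fraction of this quantity.

For fixed $d$, the limit of $D_h/(pD_p)$ is $(2^d-1)/(2(d+1))$, both for Gaussian patterns and for the best patterns. This agrees with Theorem 3.5 of [4] only when $d=1$. For $d=4$, the example considered there, it is fifteen times larger.

## 4 Conclusion

With enough patterns, the advantage of a hyper-ridge over a perceptron is exponential in the dimension as well as linear in $p$. The condition $p\gg d$ does not by itself secure the full advantage, because a typical ridge is thin and a pattern can jump across it without changing the dichotomy. For Gaussian patterns such jumps die out at the scale $p\asymp d^{3/2}\sqrt{\log d}$, and Theorem 3.7 gives the whole transition.

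Two questions remain. For the best arrangement of patterns, we have located the transition only to within a factor $\sqrt{\log d}$. Below the transition we show that the ratio is $o(R)$, but we do not find its order. In particular, these results do not settle the limiting capacity for $p$ proportional to $d$, whose derivation in [4] rests on the incorrect counting formula.

## References

[1] M. Anthony. Partitioning points by parallel planes. *Discrete Mathematics*, 282:17–21, 2004.

[2] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[3] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[4] G. W. Flake. The capacity of a bump. In *Advances in Neural Information Processing Systems 8*, 1996.

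[5] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[6] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106, 1988.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[8] S. Olafsson and Y. S. Abu-Mostafa. The capacity of multilevel threshold functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10:277–281, 1988.

[9] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

[10] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[11] M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

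[12] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

[13] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
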